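# Optimal Rates for Attribute Conversion via Latent Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder whose code is independent of an attribute, such as speaker identity, can change that attribute while keeping the content. Svirsky, Lindenbaum and Shaham bounded the resulting conversion error at the population level. Their bound needs a finite content alphabet and uniformly small losses, and it scales with the inverse of the smallest gap between two content probabilities. We determine the worst-case conversion error, up to absolute constants, for **every** discrete content prior, including priors with ties or infinite support. At the population level, we prove a bound in terms of average losses that recovers the earlier one and has a matching lower bound. Our main result is the minimax error of learning a converter from $n$ unpaired samples and a class of $2^V$ decoders that contains an accurate one. The upper and lower bounds match with no logarithmic loss, and a single rule based on a sign test attains the rate without knowing the prior. For example, with $M$ evenly spaced content probabilities, the sample complexity is of order $VM^2+\sqrt V M^{5/2}$.

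## 1 Introduction

Voice conversion systems are usually trained without recordings of the same content in different voices. A common substitute for such pairs is to reconstruct each signal from its attribute and from a code that carries no information about that attribute. This gives converted speech the right distribution. The content can still be wrong, because one code may denote different speech units for different speakers.

Svirsky, Lindenbaum and Shaham (2025) showed that unequal unit frequencies prevent this failure. They assume finitely many, well-separated units whose probabilities differ by at least $\Delta_p>0$. They also assume that every squared reconstruction error is at most a sufficiently small $\epsilon$, and that every conditional code distribution is within total variation $\delta$ of the marginal. Their main bound on the squared conversion error is

$$
\mathbb E_S[\epsilon_{\rm conv}]\le 2\epsilon+\frac{8L^2D_{\hat S}^2\,p_{\max}}{\Delta_p}\,\delta. \tag{1}
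$$

Here $L$ is the Lipschitz constant of the decoder, $D_{\hat S}$ bounds the movement of a code across attributes, and $p_{\max}$ is the largest unit probability.

Two questions remain. First, a single pair of rare units with nearly equal probabilities makes (1) uninformative. What is the correct dependence on the prior? Second, training sees only a finite sample, in which a continuous attribute never repeats. How much data does conversion require?

We answer both questions for every discrete prior. Proposition 1 replaces $\Delta_p$ by a profile of all the gaps and shows that this profile is the worst-case error. Proposition 2, the main result, gives the minimax error from finite samples. Its rate has two terms. One is the cost of detecting that two units have been exchanged, and the other is the cost of not knowing which of them is the more frequent.

We use the generative model of Svirsky et al. The content $S$ takes values in $\mathbb S=\{1,\dots,M\}$, where $2\le M\le\infty$, with probabilities $p_1\ge p_2\ge\dots>0$. The observed attribute $C$ is independent of $S$ and has an arbitrary distribution. The signal is $X=f(S,C)$, for an unknown map $f$ into a separable Hilbert space. Given $(X,C)$ and an independent copy $C'$ of $C$, the task is to produce $f(S,C')$. All maps are measurable.

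## 2 Related Work

The closest line of work studies conditional autoencoders. Qian et al. (2019) justify conversion through a bottleneck, and Shaham et al. (2022) recover an independent latent component up to an entropy-preserving transformation. To our knowledge, (1) is the strongest quantitative conversion guarantee for the present model. Simai, Ravfogel and Shaham (2026) apply the framework to concept erasure. They obtain exact conversion from perfect losses and an asymmetric prior, while their result for imperfect reconstruction bounds the loss of information about the content. Our Proposition 1 refines the mass-comparison argument behind (1). Proposition 2 needs different methods.

A second line concerns unpaired translation and counterfactuals. Nasr-Esfahany, Alizadeh and Shah (2023) give identifiability conditions for bijective mechanisms. Syrota et al. (2026) identify alignments by symmetry breaking and prove consistency, without a rate. Li, Chen and Asoodeh (2026) use class imbalance to couple unpaired categorical data. Goldwasser et al. (2023) bound the sample complexity of translation given a prior over plausible translations. Our learner receives no such prior.

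Our tools come from a third line, distribution testing. Rates that depend on the individual distribution are known for identity and closeness testing (Valiant and Valiant, 2017; Lam-Weil, Carpentier and Sriperumbudur, 2022). Gerber, Han and Polyanskiy (2023) build optimal tests from signs of count differences, and the mean estimate inside our Lemma 2 is of the kind they use. Selection by pairwise tests follows Le Cam and Birgé (see Birgé, 2006). Our lower bound combines the hypercube method of Assouad (1983) with random pair orientations as in Paninski (2008). The new ingredient is a symmetry of conversion errors that makes one unweighted sign test optimal for all priors at once.

## 3 General Framework

**Assumption 1 (Separated Content).** There is $\gamma>0$ such that $\|f(i,c)-f(j,c)\|\ge\gamma$ for all $i\ne j$ and all $c$.

This is one of the hypotheses of (1), and we impose it throughout. A converter $G$ is correct when its output is closer than $\gamma/2$ to the target. We write

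$$
\epsilon_{\rm conv}=\|G(X,C,C')-f(S,C')\|^2,\qquad \operatorname{err}(G)=\mathbb P(\epsilon_{\rm conv}\ge\gamma^2/4).
$$

Add a null unit $0$ with $p_0=0$. When $M$ is finite, the index $M+1$ also denotes this unit. For $i\in\mathbb S$, define the gaps

$$
g_i=\min_{j\ne i}|p_i-p_j|,\qquad h_i=\min_{j\ne i}\big(\sqrt{p_i}-\sqrt{p_j}\big)^2,
$$

where $j$ ranges over $\mathbb S\cup\{0\}$. Each minimum is attained at a neighbor of $i$ in the sorted order. For nonnegative costs $w=(w_i)$, define the **gap profile**

$$
\Phi_w(t)=\sup\Big\{\sum_i p_ix_i\;:\;0\le x_i\le1,\ \sum_i w_ix_i\le t\Big\}.
$$

This is a fractional knapsack problem. Converting unit $i$ wrongly a fraction $x_i$ of the time costs $w_ix_i$, and $\Phi_w(t)$ is the largest error that fits within the budget $t$.

## 4 Theoretical Analysis

### 4.1 Conversion Error of a Trained Model

Take a deterministic encoder $e$ and decoder $d$, which convert by $d(e(X),C')$. Let $T_c(i)=e(f(i,c))$. Let $Q$ be the law of $e(X)$, and $Q_c$ its law given $C=c$. Define the average losses

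$$
\epsilon=\mathbb E\|d(e(X),C)-X\|^2,\qquad \eta=\mathbb P\big(\|d(e(X),C)-X\|\ge\gamma/2\big),\qquad \delta=\mathbb E\operatorname{TV}(Q_C,Q).
$$

Markov's inequality gives $\eta\le4\epsilon/\gamma^2$. Let $R=\sup_{i,c,c'}\|d(T_c(i),c')-d(T_{c'}(i),c')\|$.

**Proposition 1 (Optimal Population Bound).** Let $p$ be any prior.

(a) Every such autoencoder satisfies $\operatorname{err}\le\Phi_g(4\delta+3\eta)$. If $R<\infty$, it also satisfies

$$
\mathbb E[\epsilon_{\rm conv}]\le2\epsilon+2R^2\,\Phi_g(4\delta+3\eta).
$$

(b) For every $t\ge0$, there are a generative model with prior $p$ and an autoencoder such that $\epsilon=0$, $\delta\le t$, $\operatorname{err}\ge\Phi_g(t)/16$ and $\mathbb E[\epsilon_{\rm conv}]=R^2\operatorname{err}$.

The worst error subject to $\delta+\eta\le t$ therefore lies between $\Phi_g(t)/16$ and $4\Phi_g(t)$. The proof is in Appendix B, together with the following comparison.

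**Corollary 1 (Recovery of the Earlier Bound).** Under the hypotheses of (1), with its uniform $\epsilon<\gamma^2/4$ and uniform $\delta$, every fixed pair $c,c'$ satisfies

$$
\mathbb E_S[\epsilon_{\rm conv}]\le2\epsilon+2R^2\Phi_g(4\delta)\le2\epsilon+\frac{8L^2D_{\hat S}^2p_{\max}}{\Delta_p}\delta.
$$

The penalty used in practice by Svirsky et al., the Hilbert–Schmidt independence criterion (HSIC), cannot replace $\delta$ here. For fixed bounded kernels, HSIC can tend to zero while reconstruction is exact and the conversion error stays constant (Appendix B). We therefore use a different objective to learn from samples.

### 4.2 Conversion from Finitely Many Samples

The learner now receives $n$ independent copies of $(X,C)$, a tolerance $\rho$, and a class $\mathcal D$ of at most $2^V$ decoders, where $V\ge1$ is an integer. Each decoder has a countable code set. Call a decoder $a$ *separated* if $\|a(z,c)-a(z',c)\|>6\rho$ for all $z\ne z'$ and all $c$.

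**Assumption 2 (An Accurate Decoder Exists).** We have $0\le\rho<\gamma/8$. There are a separated $d^*\in\mathcal D$ and an injection $T$ from $\mathbb S$ to its codes such that

$$
\|d^*(T(i),c)-f(i,c)\|\le\rho\qquad\text{for all }i,c.
$$

Neither $d^*$ nor $T$ is known, and nothing is assumed about the other decoders. If $T$ is onto, separation follows from Assumption 1. So if $f$ belongs, up to relabeling of the units, to a known infinite family, any finite $\rho$-cover of that family in the supremum norm can serve as $\mathcal D$.

Let $\chi(v)=\min(v,v^2)$ and $\kappa_i=\chi(nh_i)$, and define

$$
\Psi_p(n,V)=\Phi_\kappa(V).
$$

Splitting the units according to whether $nh_i\ge1$ shows that

$$
\max\{\Phi_h(V/n),\Phi_{h^2}(V/n^2)\}\le\Psi_p(n,V)\le\Phi_h(V/n)+\Phi_{h^2}(V/n^2). \tag{2}
$$

**Proposition 2 (Minimax Conversion Error for Every Prior).** There are absolute constants $K,K'>0$ with the following properties.

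(a) Under Assumptions 1 and 2, the converter $\hat G$ of Section 5 satisfies

$$
\mathbb E\operatorname{err}(\hat G)\le K\,\Psi_p(n,V).
$$

It uses only the sample, $\mathcal D$ and $\rho$.

(b) For every $p$, $n$ and $V$, there is a class of at most $2^V$ decoders such that every learner has

$$
\mathbb E\operatorname{err}(\hat G)\ge K'\,\Psi_p(n,V)
$$

on some model with prior $p$ that satisfies Assumptions 1 and 2 with $\rho=0$. This holds even if the learner knows $p$ and the law of $C$, and may output any converter.

The proofs are in Appendices C and D. Part (a) uses the observed signal only through the inequality $\|X-d^*(T(S),C)\|\le\rho$. It thus remains valid for noisy, continuously distributed signals that obey this inequality almost surely, even if the noise depends on both content and attribute.

**Corollary 2 (Consistency and Sample Complexity).**

(a) Both $\Phi_g(t)$ as $t\to0$, and $\Psi_p(n,V)$ as $V/n\to0$, converge to the total mass of the units whose probability is tied with another. Distinct probabilities are thus necessary and sufficient for the worst-case error to vanish, also on infinite alphabets.

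(b) For every prior,

$$
\Psi_p(n,V)\ge\frac12\min\Big\{1,\ \max\Big(\frac{V}{4np_1^2},\frac{V}{16n^2p_1^5}\Big)\Big\}.
$$

By (b), any method needs $n\gtrsim Vp_1^{-2}+\sqrt V\,p_1^{-5/2}$ samples to guarantee a small constant error. The proof is in Appendix E.

## 5 Instantiation of the Framework

The learner rests on one observation. Suppose that a model reconstructs well, and that converting from $c$ to $c'$ turns unit $i$ into unit $j$. Then converting from $c'$ to $c$ turns $j$ into $i$. Both directions are requested equally often, but the more frequent unit is the input more often. Wrong conversions therefore tend to make the content *rarer*, and we test for this drift.

### 5.1 Encoders

Discard the decoders that are not separated. For each remaining $a$, let $e_a(x,c)$ be the unique code $z$ with $\|x-a(z,c)\|\le3\rho$, or a fixed default code if there is none. The associated converter is $G_a(x,c,c')=a(e_a(x,c),c')$.

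A code $z$ of $a$ *matches* a code $z'$ of $b$ at $c$ if $\|a(z,c)-b(z',c)\|\le2\rho$. By separation, each code of one decoder matches at most one code of the other.

### 5.2 Data Preparation

Let $m=n/6$, and draw independent $n_1,n_2\sim\operatorname{Poisson}(m)$. If $n_1+2n_2>n$, return any converter.

Otherwise, use the first $n_1$ samples to count codes. For each decoder $b$, let $N^b(z')$ be the number of these samples that $e_b$ maps to $z'$. Set $W_{ab}(z,c)=N^b(z')$ if the code $z$ of $a$ matches the code $z'$ of $b$ at $c$, and set $W_{ab}(z,c)=0$ if $z$ has no match. This is the frequency that $b$ assigns to the output $a(z,c)$.

Pair the next $2n_2$ samples to form independent triples $(X_\ell,C_\ell,C'_\ell)$, keeping only the attribute of the second sample in each pair.

### 5.3 Training Objective

With $Z_\ell=e_a(X_\ell,C_\ell)$, define

$$
Y^{ab}_\ell=\begin{cases}1&\text{if }\|X_\ell-a(Z_\ell,C_\ell)\|>\rho,\\ \operatorname{sign}\big(W_{ab}(Z_\ell,C_\ell)-W_{ab}(Z_\ell,C'_\ell)\big)&\text{otherwise,}\end{cases}
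$$

where $\operatorname{sign}0=0$. The first case penalizes poor reconstruction. The second penalizes dependence, since the sign has a symmetric distribution when the code is independent of the attribute. The objective is

$$
\mathcal L(a)=\max_{b}\frac{\big(\sum_\ell Y^{ab}_\ell\big)_+^2}{\sum_\ell (Y^{ab}_\ell)^2},\qquad 0/0:=0.
$$

We return $\hat G=G_{\hat a}$, where $\hat a$ minimizes $\mathcal L$.

## 6 Examples

The table gives the rates for $t\le1$ and $V\le n$. Entries hold up to constants, which in the last row depend on $\alpha$. The calculations are in Appendix E.

| Prior | $tp_{\max}/\Delta_p$, as in (1) | Population error $\Phi_g(t)$ | Minimax error $\Psi_p(n,V)$ |
|---|---|---|---|
| $p_i\propto2^{-i}$, $i\le M$ | $2^Mt$ | $t$ | $V/n$ |
| $p_i\propto M+1-i$, $i\le M$ | $Mt$ | $\min(1,Mt)$ | $\min\big(1,\frac{VM^2}{n}+\frac{VM^5}{n^2}\big)$ |
| $p_i\propto i^{-\alpha}$, $\alpha>1$, $M=\infty$ | not applicable | $t^{\frac{\alpha-1}{\alpha}}$ | $\big(\frac Vn\big)^{\frac{\alpha-1}{\alpha+1}}+\big(\frac V{n^2}\big)^{\frac{\alpha-1}{2\alpha+3}}$ |

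For geometric priors, the gain over (1) is exponential in the alphabet size. Evenly spaced priors attain Corollary 2(b) and show that both terms in (2) are needed. Power laws, the usual model of word frequencies, have $\Delta_p=0$ and still admit polynomial rates.

## 7 Conclusion

For every discrete prior, the gap profile determines the worst-case error of attribute conversion, both from population losses and from finite samples. One sign objective attains the finite-sample rate for all priors.

These results are statistical. The learner compares all pairs of decoders, and we have not optimized its constant, which is large. The lower bound concerns the hardest class of a given size, so a particular architecture may do better. An efficient relaxation of the objective, and the rate when Assumption 2 fails, remain open.

## Appendix A. Additional Lemmas

For $F\subseteq\mathbb S$, write $p(F)=\sum_{i\in F}p_i$.

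**Lemma 1 (Properties of the Profile).** Let $\phi=\Phi_w(t)$.

1. For $r\ge1$, $\Phi_w(rt)\le r\phi$.
2. If $p_i\le rw_i$ for all $i\notin F$, where $r\ge0$, then $\phi\le p(F)+rt$.
3. If $t,\phi>0$, the set $B=\{i:w_i<tp_i/(2\phi)\}$ has $p(B)\le\phi$.
4. Assign to each $i$ a neighbor $\nu(i)$ in the sorted order. There are a finite $I\subseteq\mathbb S$ and $x\in[0,1]^I$ such that the pairs $\{i,\nu(i)\}$, $i\in I$, are disjoint, $\sum_Iw_ix_i\le t$, and $\sum_Ip_ix_i\ge\phi/8$.

*Proof.* For 1, divide a feasible vector by $r$. For 2, split the objective between $F$ and its complement.

For 3, suppose $p(B)>\phi$. The vector $x=\min\{1,2\phi/p(B)\}\mathbf 1_B$ has cost at most $t$ and value $\min\{p(B),2\phi\}>\phi$, a contradiction.

For 4, take a finitely supported feasible vector of value at least $\phi/2$. Divide its support into four classes, by the parity of $i$ and by whether $\nu(i)$ precedes or follows $i$. Within a class the pairs are disjoint, and some class carries a quarter of the value. ∎

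**Lemma 2 (Comparing Two Counts).** Let $N,N'$ be independent Poisson variables with means $\alpha\ge\beta\ge0$. Put $s=\alpha+\beta$, $v=(\sqrt\alpha-\sqrt\beta)^2$ and $\xi=(\alpha-\beta)\operatorname{sign}(N-N')$. For every $\lambda\ge0$,

$$
\log\mathbb Ee^{-\lambda\xi}\le12\lambda^2s-\mathbf 1\{s\ge1\}\,\frac{\lambda}{100}\sqrt{s\chi(v)}.
$$

*Proof.* The case $\alpha=\beta$ is immediate, so let $\mu=\alpha-\beta>0$. Since $\mu^2=v(\sqrt\alpha+\sqrt\beta)^2$, we have $vs\le\mu^2\le2vs$. Put $D=N-N'$.

*The mean.* Exchanging the two counts gives $\mathbb P(D=-k)=(\beta/\alpha)^k\,\mathbb P(D=k)$ for $k\ge1$. Hence

$$
\mathbb E\xi=\mu\,\mathbb E\big[(1-(\beta/\alpha)^D)\mathbf 1\{D>0\}\big]\in[0,\mu].
$$

Suppose $s\ge1$. The odd cumulants of $D$ equal $\mu$ and the even ones equal $s$. So $\mathbb ED^2=s+\mu^2$ and

$$
\mathbb ED^4=s+4\mu^2+3s^2+6s\mu^2+\mu^4\le5(s+\mu^2)^2.
$$

The Paley–Zygmund inequality gives $\mathbb P(|D|\ge\sqrt s/2)\ge9/80$, and therefore $\mathbb P(D\ge\sqrt s/2)\ge9/160$. On the latter event, $(\beta/\alpha)^D\le e^{-D\mu/s}\le e^{-\sqrt v/2}$. It follows that

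$$
\mathbb E\xi\ge\sqrt{vs}\cdot\frac9{160}(1-e^{-1/2})\min(1,\sqrt v)\ge\frac1{50}\sqrt{s\chi(v)}.
$$

*The lower tail.* It remains to prove, for all $s$, that

$$
\log\mathbb Ee^{-\lambda\xi}\le-\tfrac12\lambda\,\mathbb E\xi+12\lambda^2s.
$$

If $v\le4$, Hoeffding's lemma bounds the left side by $-\lambda\mathbb E\xi+\lambda^2\mu^2/2\le-\lambda\mathbb E\xi+4\lambda^2s$.

Let $v>4$ and $y=\lambda\mu$. Markov's inequality gives $\mathbb P(D\le0)\le\mathbb E(\beta/\alpha)^{D/2}=e^{-v}$ when $\beta>0$, and $\mathbb P(D\le0)=e^{-v}$ when $\beta=0$. If $y\le v/4$, then

$$
\mathbb Ee^{-\lambda\xi}\le e^{-y}\big(1+e^{-v}(e^{2y}-1)\big)\le e^{-y}\big(1+2ye^{-v/2}\big)\le e^{-y/2}.
$$

If $y>v/4$, then $\log\mathbb Ee^{-\lambda\xi}\le y\le-y/2+6y^2/v\le-y/2+12\lambda^2s$. Since $y\ge\lambda\mathbb E\xi$, the claim follows in both cases. ∎

**Lemma 3 (Finner, 1992).** Let $(N_i)$ be independent random variables. Let $F_1,\dots,F_r$ be nonnegative, where $F_k$ is a function of $(N_i)_{i\in I_k}$ for a finite set $I_k$. If $a_k\ge0$ and $\sum_{k:\,i\in I_k}a_k\le1$ for every $i$, then

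$$
\mathbb E\prod_kF_k^{a_k}\le\prod_k(\mathbb EF_k)^{a_k}.
$$

## Appendix B. Proofs of Proposition 1 and Corollary 1

**Upper bound.** Let $U_c=\{i:\|d(T_c(i),c)-f(i,c)\|<\gamma/2\}$ and $\eta_c=1-p(U_c)$. By Assumption 1, $T_c$ is injective on $U_c$. Let $\mu_c$ be the measure that puts mass $p_i$ at $T_c(i)$ for each $i\in U_c$. Then $\|Q_c-\mu_c\|_1=\eta_c$. Define

$$
B_{c,c'}=\{i:\ i\notin U_{c'}\ \text{ or }\ T_c(i)\ne T_{c'}(i)\}.
$$

For $i\in B_{c,c'}\cap U_{c'}$, the code $z=T_{c'}(i)$ has $\mu_{c'}(z)=p_i$. In contrast, $\mu_c(z)=p_j$ for some $j\ne i$, possibly $j=0$. These codes are distinct, and each contributes at least $g_i$ to $\|\mu_c-\mu_{c'}\|_1$. For $i\notin U_{c'}$ we use $g_i\le p_i$. Thus

$$
\sum_{i\in B_{c,c'}}g_i\le\eta_{c'}+\|\mu_c-\mu_{c'}\|_1\le2\operatorname{TV}(Q_c,Q)+2\operatorname{TV}(Q_{c'},Q)+\eta_c+2\eta_{c'}. \tag{3}
$$

Set $x_i=\mathbb P(i\in B_{C,C'})$. Averaging (3) gives $\sum_ig_ix_i\le4\delta+3\eta$. Since $S$ is independent of $(C,C')$,

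$$
\mathbb P(S\in B_{C,C'})=\sum_ip_ix_i\le\Phi_g(4\delta+3\eta).
$$

Outside this event the conversion is correct. Moreover, we always have

$$
\epsilon_{\rm conv}\le2\|d(T_{C'}(S),C')-f(S,C')\|^2+2R^2\,\mathbf 1\{S\in B_{C,C'}\}. \tag{4}
$$

Taking expectations proves part (a).

**Lower bound.** Let $\nu(i)$ attain $g_i$, and take $I,x$ from Lemma 1(4) with $w=g$. Let $C$ be uniform on $[0,1]$. Let $\mathbf v_j$, $j\in\mathbb S\cup\{0\}$, be orthonormal vectors. Let the involution $\pi_c$ exchange $i$ and $\nu(i)$ for those $i\in I$ with $c<y_i:=x_i/2$. Define

$$
f(j,c)=(\mathbf v_j,c),\qquad e(\mathbf v_j,c)=\mathbf v_{\pi_c(j)},\qquad d(\mathbf v_j,c)=(\mathbf v_{\pi_c(j)},c).
$$

Here $\gamma=\sqrt2$ and reconstruction is exact. Every wrong conversion has squared error $2=R^2$. Also $\operatorname{TV}(Q_c,Q)=\sum_Ig_i\,|\mathbf 1\{c<y_i\}-y_i|$, so

$$
\delta=\sum_I2y_i(1-y_i)g_i\le t.
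$$

Unit $i\in I$ is converted wrongly when exactly one of $C,C'$ is below $y_i$. This has probability $2y_i(1-y_i)\ge x_i/2$. Hence $\operatorname{err}\ge\Phi_g(t)/16$. ∎

**Proof of Corollary 1.** The uniform bound $\epsilon<\gamma^2/4$ makes every $\eta_c$ zero. So (3) gives $p(B_{c,c'})\le\Phi_g(4\delta)$, and (4) gives the first inequality. Since $g_i\ge\min(p_i,\Delta_p)$ and $\Delta_p\le p_{\max}$, we have $p_i\le g_i\,p_{\max}/\Delta_p$. Lemma 1(2) and $R\le LD_{\hat S}$ give the second inequality. ∎

**The HSIC example.** In the construction above, let $\pi_c$ instead exchange units $1$ and $2$ exactly when the $k$th Rademacher function $r_k(c)$ equals $1$. The error is $(p_1+p_2)/2$ for every $k\ge1$, and $Q_c-Q$ is $r_k(c)$ times a fixed signed measure. The population HSIC with attribute kernel $k_C$ is therefore a fixed multiple of $\iint r_k(c)r_k(c')k_C(c,c')\,dc\,dc'$. This tends to zero by Bessel's inequality.

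## Appendix C. Proof of Proposition 2(a)

Write $\Psi=\Psi_p(n,V)$. Since $\kappa_i\le np_i$, a constant vector $x$ shows that $\Psi\ge\min(1,V/n)$. The claim is trivial if $V\ge n$, so assume $V<n$.

We analyze the learner with an unlimited supply of samples, so that it never stops early. By Chebyshev's inequality, $\mathbb P(n_1+2n_2>n)\le4/n$. This modification thus changes the expected error by at most $4\Psi$. Set

$$
\theta^2=\frac{V}{2n\Psi}\le\frac12,\qquad\lambda=\frac{\theta}{6400}.
$$

**Step 1: the difficult units have small mass.** Define

$$
B_1=\{i:\kappa_i<n\theta^2p_i\},\qquad B_2=\{i:mp_i<1\},\qquad B=B_1\cup B_2.
$$

Lemma 1(3) gives $p(B_1)\le\Psi$. The set $B_2$ is a tail of the sorted list, and $h_i\le p_i-p_{i+1}$. Telescoping gives $\sum_{B_2}\kappa_i\le n/m=6\le6V$, so $p(B_2)\le6\Psi$ by Lemma 1(1). Hence $p(B)\le7\Psi$.

**Step 2: the accurate decoder has small loss.** For $a=d^*$, we have $Z_\ell=T(S_\ell)$, and reconstruction is always within $\rho$. Fix $b$, and condition on $n_2$ and on the first $n_1$ samples. Exchanging $C_\ell$ and $C'_\ell$ shows that the independent variables $Y_\ell^{d^*b}$ are symmetric. Given their absolute values, the nonzero ones are independent fair signs. Hoeffding's inequality and a union bound over $b$ give $\mathbb P(\mathcal L(d^*)>2V+2y)\le e^{-y}$ for $y\ge0$. Therefore

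$$
\mathbb E\mathcal L(d^*)\le2V+2\le4V. \tag{5}
$$

**Step 3: conversion errors form a symmetric matrix.** Fix a separated $a$, and take $b=d^*$. The counts $N_i=N^{d^*}(T(i))$ are independent Poisson variables with means $mp_i$. All other codes of $d^*$ have count zero. Put $N_0=0$ and $\sigma_{ij}=\operatorname{sign}(N_i-N_j)$.

Let $z_c(i)$ be the code of $a$ that matches $T(i)$ at $c$, if there is one. The partial map $z_c$ is injective. Let $J$ be the unit $j$ for which $z_C(S)$ and $z_{C'}(j)$ are defined and equal, and let $J=0$ if there is no such unit. Define

$$
A_{ij}=\mathbb P(J=j\mid S=i),\qquad u_a=\mathbb P(J\ne S).
$$

Each row of $A$ sums to one. For $i,j\in\mathbb S$ we have $A_{ij}=\mathbb P(z_C(i)=z_{C'}(j))=A_{ji}$, because $C,C'$ are exchangeable and independent of $S$.

If $J=S$, then $\|X-a(z_C(S),C)\|\le3\rho$, so $e_a(X,C)=z_C(S)=z_{C'}(S)$. The converted signal is then within $3\rho<\gamma/2$ of $f(S,C')$. Hence

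$$
\operatorname{err}(G_a)\le u_a. \tag{6}
$$

If $a$ reconstructs $X_\ell$ within $\rho$, then $Z_\ell=z_{C_\ell}(S_\ell)$, and the two scores being compared are $N_{S_\ell}$ and $N_{J_\ell}$. So in all cases

$$
Y_\ell^{ad^*}\in\{1,\ \sigma_{S_\ell J_\ell}\}. \tag{7}
$$

Let $\mathcal P$ be the set of pairs $(i,j)$ with $i\in\mathbb S$ and either $i<j\in\mathbb S$ or $j=0$. For a triple independent of the counts $N=(N_i)$, the symmetry of $A$ gives

$$
u_a=\sum_{\mathcal P}A_{ij}(p_i+p_j),\qquad\mathbb E[\sigma_{SJ}\mid N]=\sum_{\mathcal P}A_{ij}(p_i-p_j)\sigma_{ij}. \tag{8}
$$

Also $\mathbb E[\sigma_{SJ}^2\mid N]\le u_a$.

**Step 4: a large error produces a large drift.** Let $\varphi(y)=-\lambda y+\lambda^2y^2$ and $\Lambda_a=\sum_\ell\varphi(Y_\ell^{ad^*})$. On $\{-1,0,1\}$, the function $\varphi$ is smallest at $1$. So (7) gives $\Lambda_a\le\sum_\ell\varphi(\sigma_{S_\ell J_\ell})$. On the same set,

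$$
e^{\varphi(y)}-1\le\varphi(y)+\varphi(y)^2\le-\lambda y+3\lambda^2y^2.
$$

The number of triples is Poisson with mean $m$. By (8),

$$
\mathbb E[e^{\Lambda_a}\mid N]\le\exp\big(m\,\mathbb E[e^{\varphi(\sigma_{SJ})}-1\mid N]\big)\le e^{3m\lambda^2u_a}\prod_{\mathcal P}\big(e^{-\lambda\xi_{ij}}\big)^{A_{ij}},
$$

where $\xi_{ij}=m(p_i-p_j)\sigma_{ij}$.

By the symmetry of $A$, the exponents of the factors that involve a given $N_i$, $i\in\mathbb S$, sum to at most one. Lemma 3 therefore applies to each finite subproduct. It extends to the whole product by bounded convergence, since $\sum_{\mathcal P}A_{ij}\,m(p_i-p_j)\le m$. We obtain

$$
\log\mathbb Ee^{\Lambda_a}\le3m\lambda^2u_a+\sum_{\mathcal P}A_{ij}\log\mathbb Ee^{-\lambda\xi_{ij}}.
$$

Apply Lemma 2 with $\alpha=mp_i$ and $\beta=mp_j$, so that $s=m(p_i+p_j)\le2mp_i$. Every pair satisfies $\log\mathbb Ee^{-\lambda\xi_{ij}}\le12\lambda^2s$. If $i\notin B$, then $s\ge1$ and

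$$
\chi(v)\ge\chi(mh_i)\ge\frac{\kappa_i}{36}\ge\frac{\theta^2mp_i}{6}\ge\frac{\theta^2s}{16}.
$$

For these pairs the bound improves by at least $\lambda\theta s/400=16\lambda^2s$. The pairs with $i\in B$ contribute at most $2p(B)\le14\Psi$ to the sum for $u_a$ in (8). Consequently,

$$
\log\mathbb Ee^{\Lambda_a}\le15m\lambda^2u_a-16m\lambda^2(u_a-14\Psi)=-m\lambda^2(u_a-224\Psi). \tag{9}
$$

**Step 5: the selected decoder has small error.** By (9) and Jensen's inequality,

$$
\mathbb E\max_a\big\{\Lambda_a+m\lambda^2(u_a-224\Psi)\big\}\le\log|\mathcal D|\le V.
$$

With $q=\sum_\ell(Y_\ell^{ad^*})^2$, the definition of $\mathcal L$ gives

$$
-\Lambda_a\le\lambda\sqrt{q\,\mathcal L(a)}-\lambda^2q\le\mathcal L(a)/4.
$$

Take $a=\hat a$, and use $\mathcal L(\hat a)\le\mathcal L(d^*)$ and (5). This gives $m\lambda^2(\mathbb Eu_{\hat a}-224\Psi)\le2V$. Since $m\lambda^2=V/(12\cdot6400^2\,\Psi)$, inequality (6) proves the claim with $K=228+24\cdot6400^2$, which includes the cost of stopping early. ∎

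## Appendix D. Proof of Proposition 2(b)

**Step 1: the class.** Let $\nu(i)$ attain $h_i$. Lemma 1(4) gives disjoint pairs $\{i,\nu(i)\}$, $i\in I$, and weights $x_i$ with

$$
\sum_I\kappa_ix_i\le V,\qquad\sum_Ip_ix_i\ge\Psi/8.
$$

Let $C$ be uniform on $[0,1]$. For $i\in I$ and $k=1,\dots,V$, put

$$
r_i=\frac{x_i}{160V},\qquad\Omega_{k,i}=\Big[\frac{k-1}{2V},\ \frac{k-1}{2V}+r_i\Big).
$$

These intervals lie in $[0,1/2)$, and intervals with different $k$ are disjoint.

For $\tau\in\{0,1\}^V$, let $\pi_c^\tau$ exchange $i$ and $\nu(i)$ whenever $c\in\Omega_{k,i}$ for some $k$ with $\tau_k=1$. The class consists of the decoders

$$
d_\tau(z,c)=(\mathbf v_{\pi_c^\tau(z)},c),\qquad z\in\mathbb S\cup\{0\}.
$$

For $\omega\in\{0,1\}^I$, let $T_\omega$ exchange $i$ and $\nu(i)$ whenever $\omega_i=1$. Each map $f_{\tau,\omega}(j,c)=d_\tau(T_\omega(j),c)$ satisfies both assumptions with $\gamma=\sqrt2$ and $\rho=0$. We draw $\tau$ and $\omega$ uniformly and bound the average error from below.

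**Step 2: no single bit can be learned.** Fix $k$ and $i\in I$. Condition on $\omega_i$ and on all bits of $\tau$ other than $\tau_k$. We claim that the laws of the sample under $\tau_k=0$ and under $\tau_k=1$ are within total variation $1/2$.

First let the sample size be Poisson with mean $n$. Group the observations $(\mathbf v_j,c)$ by the pair $\{\ell,\nu(\ell)\}$ that contains $j$. The groups are independent, also after averaging over the independent bits $\omega_\ell$. The remaining observations are independent of the groups and have the same law under both hypotheses. The Hellinger affinity $\int\sqrt{dP\,dP'}$ of the two hypotheses is thus a product over $\ell\in I$.

Given $\omega_\ell$ and $\tau_k$, group $\ell$ consists of two independent Poisson processes.

- The part with $c\in\Omega_{k,\ell}$ has one of two laws $P_\pm$, selected by the parity of $\omega_\ell+\tau_k$.
- The rest has one of two laws $P'_\pm$, selected by $\omega_\ell$.

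Poisson processes with intensities $\iota,\iota'$ have affinity $\exp(-\frac12\int(\sqrt\iota-\sqrt{\iota'})^2)$. So the affinity of $P_\pm$ is $e^{-nr_\ell h_\ell}$, and that of $P'_\pm$ is at least $e^{-nh_\ell}$.

Write $dP_\pm=(1\pm U)\,d\bar P$ and $dP'_\pm=(1\pm U')\,d\bar P'$, where the bars denote the averages of the two laws. Take expectations under $\bar P\otimes\bar P'$. The affinity of $P_\pm$ is $\mathbb E\sqrt{1-U^2}\le\sqrt{1-\mathbb EU^2}$, and likewise for $P'_\pm$. Hence

$$
\mathbb EU^2\le2nr_\ell h_\ell,\qquad\mathbb EU'^2\le\min(1,2nh_\ell).
$$

For $\ell\ne i$, averaging over $\omega_\ell$ gives the two hypotheses the densities $1\pm UU'$. Their affinity is

$$
\mathbb E\sqrt{1-U^2U'^2}\ge1-\mathbb EU^2\,\mathbb EU'^2\ge1-4r_\ell\kappa_\ell.
$$

For $\ell=i$, the bit $\omega_i$ is fixed, and the affinity is $e^{-nr_ih_i}\ge1-r_i(1+\kappa_i)$. The product of the affinities is therefore at least

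$$
1-r_i-4\sum_Ir_\ell\kappa_\ell\ge1-\frac{5}{160}=\frac{31}{32}.
$$

The total variation in the Poisson experiment is thus at most $\sqrt{1-(31/32)^2}\le1/4$.

Let $\Delta_j$ be the total variation for exactly $j$ samples. It is nondecreasing in $j$, and the total variation just bounded equals $\mathbb E\Delta_N$ for $N\sim\operatorname{Poisson}(n)$. A Poisson variable with integer mean $n$ has median $n$ (Choi, 1994). So $\Delta_n\le2\,\mathbb E\Delta_N\le1/2$, as claimed.

**Step 3: summing the errors.** Consider a test query with $S=i$, $C\ge1/2$ and $C'\in\Omega_{k,i}$. Such queries have probability $p_ir_i/2$. Under the conditioning of Step 2, the input $(\mathbf v_{T_\omega(i)},C)$ is the same under both hypotheses. The two correct outputs are at distance $\gamma$, so no output is correct for both. By Step 2, the learner errs on such a query with probability at least $(1-1/2)/2=1/4$.

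These sets of queries are disjoint for different $(k,i)$. The error averaged over $(\tau,\omega)$ is therefore at least

$$
\sum_{k=1}^V\sum_{i\in I}\frac{p_ir_i}{8}=\frac1{1280}\sum_Ip_ix_i\ge\frac{\Psi}{10240}.
$$

Some model $f_{\tau,\omega}$ attains at least this average. ∎

## Appendix E. Proof of Corollary 2 and the Examples

**Part (a).** The tied units are exactly those with zero cost, for each $w\in\{g,h,h^2,\kappa\}$. Their mass is therefore a lower bound on every profile. For $w\in\{g,h,h^2\}$, Lemma 1(2) gives $\Phi_w(t)\le p(\{i:p_i>rw_i\})+rt$. Letting $t\to0$ and then $r\to\infty$ gives the limit for $\Phi_g$.

Similarly, for any finite set $F$ of untied units, Lemma 1(2) gives $\Psi\le1-p(F)+V\max_{i\in F}p_i/\kappa_i$. If $V/n\to0$, then $n\to\infty$ and the last term vanishes. Now let $F$ increase to the set of all untied units.

**Part (b).** We have $\sqrt{h_ip_i}\le(\sqrt{p_i}-\sqrt{p_{i+1}})\sqrt{p_i}\le p_i-p_{i+1}$. Summing gives $\sum_ip_i\sqrt{h_i/p_i}\le p_1$. By Markov's inequality, the set $F=\{i:h_i\le4p_1^2p_i\}$ has mass at least $1/2$. Since $\sum_ip_i^2\le p_1$,

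$$
\sum_F\kappa_i\le H:=\min(4np_1^2,\ 16n^2p_1^5).
$$

The feasible vector $x=\min(1,V/H)\mathbf 1_F$ proves the bound. ∎

**Geometric prior.** Here $p_{\max}/\Delta_p=2^{M-1}$ and $g_i\asymp h_i\asymp p_i$. So $\Phi_g(t)\asymp\Phi_h(t)\asymp t$. Lemma 1(2) with $F=\{i:p_i\le\sqrt t\}$ gives $\Phi_{h^2}(t)\lesssim\sqrt t$. Since $\sqrt V/n\le V/n$, (2) gives $\Psi\asymp V/n$.

**Evenly spaced prior.** Here $g_i=p_1/M$, $p_1=2/(M+1)$ and $h_i\gtrsim M^{-3}$. Lemma 1(2) with $F=\varnothing$ gives

$$
\Phi_g(t)\le Mt,\qquad\Phi_h(t)\lesssim M^2t,\qquad\Phi_{h^2}(t)\lesssim M^5t.
$$

A constant vector $x$ gives $\Phi_g(t)\ge\min(1,t/p_1)$, and Corollary 2(b) gives the lower bound on $\Psi$.

**Power law.** Suppose $w_i\asymp i^{-\beta}$ with $\beta>\alpha$. For $0<t\le1$, put $k=\lceil t^{-1/(\beta-1)}\rceil$. Lemma 1(2) with $F=\{i>k\}$ gives

$$
\Phi_w(t)\lesssim k^{1-\alpha}+tk^{\beta-\alpha}\lesssim t^{(\alpha-1)/(\beta-1)}.
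$$

A small constant multiple of $\mathbf 1_F$ is feasible and attains the same order. The costs $g$, $h$ and $h^2$ have $\beta=\alpha+1$, $\alpha+2$ and $2\alpha+4$, respectively. Together with (2), this gives the last row of the table.
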